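\documentclass[11pt,a4paper]{article}
\usepackage[left=2cm, right=2cm, top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\nel}{n_{\mathrm{el}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The Maximal Expected Information Gain of Electrical Impedance Tomography for Composite Laminates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fiber angles of a composite laminate can be inferred by electrical impedance tomography, and the expected information gain measures how well a given placement of electrodes serves this purpose. We determine, up to constant factors, the largest gain that any placement can deliver in the two-dimensional complete electrode model. Let $N$ be the number of plies, let the number $N_e$ of repeated experiments be at least a fixed power of $N$, and put $L=\log N_e$. The maximal gain is of order $L^2\log(1+N/L)$ for independent uniformly distributed angles, and of order $L^2\log(1+N/L^2)$ for angles drawn from a finite set. One geometric array of electrodes with a single current pattern attains both orders. For a finite set of angles, $\exp(\Theta(\sqrt N))$ repetitions are necessary and sufficient to identify the whole stacking sequence. At this number of repetitions, order $\sqrt N$ electrodes are necessary with one current pattern, and a quadratically spaced array of that size is sufficient. The results hold for the nonlinear model at any fixed conductivity contrast.
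\end{abstract}

\section{Introduction}

Before optimizing an experiment, it is useful to know how much the best possible experiment could reveal. In Bayesian optimal experimental design, the value of a set-up is commonly measured by the Expected Information Gain (EIG) of Lindley \cite{Lindley}, which is the mutual information between the unknown parameters and the data. For a fixed regular model with $N$ continuous parameters, the EIG grows like $\frac N2\log N_e$ as the number $N_e$ of repetitions tends to infinity \cite{CB}. This is the regime of the Laplace approximation \cite{Long}. In an ill-posed problem, that formula does not tell us how many parameters a given $N_e$ can resolve.

Beck, Dia, Espath and Tempone \cite{BDET} developed multilevel estimators of the EIG. Following \cite{BDELT}, they applied them to an Electrical Impedance Tomography (EIT) experiment for the fiber angles of a laminate with four plies and ten electrodes, described by the complete electrode model (CEM) \cite{SCI}. Related work treats the cost of estimating the EIG \cite{Goda}, its stability under approximation of the model \cite{DHR}, and the numerical optimization of electrode positions \cite{HSS}. The laminate experiment raises a further question that, to our knowledge, has not been asked: how does the \emph{optimal value} of the EIG depend on the numbers of plies and repetitions, and how many plies can the best design identify?

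The stability theory of EIT gives part of the picture. Uniqueness for layered media goes back to Langer \cite{Langer}, and the general problem is exponentially unstable \cite{Mandache}. Piecewise constant conductivities depend on the boundary data in a Lipschitz manner \cite{AV}, with a constant that can grow exponentially in a power of the number of pieces \cite{Rondi}. Harrach \cite{Harrach} proved Lipschitz stability in the CEM for sufficiently many electrodes. Recent work addresses the number of measurements \cite{Sample}, piecewise constant anisotropic conductivities \cite{Aniso}, and sharp stability for a linearized problem \cite{Linear}. We are not aware of matching bounds for the optimal EIG, or of a sharp precision threshold for layers with finitely many values.

In this work, we obtain both. With $L=\log N_e$, the maximal EIG for $N$ plies satisfies
\[
I^*\asymp L^2\log\Big(1+\frac N{L^2}\Big)\quad\text{for finitely many angles},\qquad
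I^*\asymp L^2\log\Big(1+\frac NL\Big)\quad\text{for continuous angles}.
\]
Thus, $\frac N2\log N_e$ has the correct order only for $N=O(\log N_e)$. For finitely many angles, the top $cL^2$ plies can be identified exactly, whatever lies beneath them. The whole stacking sequence requires a measurement precision of $\exp(-\Theta(\sqrt N))$.

The exponent $\sqrt N$ has a linear antecedent. When the model is linearized about a homogeneous half-plane, the difference between two laminates becomes a polynomial with coefficients in a finite set, observed on $[0,1]$. Borwein, Erd\'elyi and K\'os \cite{BEK} showed that the smallest uniform norm on $[0,1]$ of a nonzero polynomial of degree at most $N$ with coefficients in $\{-1,0,1\}$ is $\exp(-\Theta(\sqrt N))$; see \cite{DOS} for a statistical use of such bounds. We borrow their idea of isolating the first nonzero coefficient by complex analysis, and carry it over to the nonlinear model and to finitely many electrodes. For continuous angles, we combine an argument of Ingham type \cite{Ingham} with concentration of the attenuation in a random laminate. The upper bounds use a covering argument in the spirit of \cite{Mandache}, and the Stieltjes structure of layered media, which also underlies \cite{BD}.

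Section \ref{sec:setting} describes the model and the design problem, and Section \ref{sec:upper} bounds the EIG of every design. In Section \ref{sec:freq}, we show that different laminates respond differently at some spatial frequency. In Section \ref{sec:design}, we place electrodes that detect this difference and prove the main results, Theorems \ref{thm:main} and \ref{thm:ident}.

\section{Problem setting}\label{sec:setting}

\subsection{The laminate and the complete electrode model}

We use the cross-section model of \cite{BDET}, with the ply thickness as the unit of length and the conductivity across the fibers as the unit of conductivity. The plate is $D=(0,W)\times(0,N)$, where $W=\alpha N$ and the aspect ratio $\alpha>0$ is fixed. The coordinate $y$ is the depth. Ply $k\in\{0,\dots,N-1\}$ occupies $k<y<k+1$ and has conductivity
\[
\bm\sigma=\operatorname{diag}(\rho_k,1),\qquad \rho_k=1+(\bar\rho-1)\cos^2\theta_k\in[1,\bar\rho],
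\]
where $\theta_k$ is the fiber angle and $\bar\rho>1$ is the contrast. In \cite{BDET}, $\alpha=5$ and $\bar\rho=50$. The data depend on the angles only through $\rho=(\rho_k)$, which we call the stacking sequence and also regard as a step function of $y$. For a finite set of fiber directions and a generic direction of the cross section, $\rho$ determines all the fiber directions.

The electrodes $E_l$ are disjoint intervals on the top and bottom faces, with contact impedance $\zeta>0$. Given currents $\bm J=(J_l)$ with zero sum, the potential $u$, the boundary flux $\jmath=\bm n\cdot\bm\sigma\nabla u$ and the electrode potentials $\bm U=(U_l)$ satisfy
\begin{equation}\label{eq:cem}
\nabla\cdot(\bm\sigma\nabla u)=0\ \text{ in }D,\qquad
u+\zeta\jmath=U_l\ \text{ on }E_l,\qquad \int_{E_l}\jmath=J_l,\qquad \jmath=0\ \text{ off the electrodes}.
\end{equation}
With $\sum_lU_l=0$, we have $\bm U=R(\rho)\bm J$, where the resistance matrix $R(\rho)$ is symmetric and positive on vectors with zero sum \cite{SCI}. Let $\mathcal E_\rho(\jmath)$ be the energy $\int_D\nabla u\cdot\bm\sigma\nabla u$ of the Neumann problem with flux $\jmath$. The contact condition in \eqref{eq:cem} is the Euler--Lagrange equation of Thomson's principle,
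\begin{equation}\label{eq:thomson}
\bm J^TR(\rho)\bm J=\min\Big\{\mathcal E_\rho(\jmath)+\zeta\|\jmath\|_2^2:\ \jmath\in L^2\big(\textstyle\bigcup_lE_l\big),\ \int_{E_l}\jmath=J_l\Big\}.
\end{equation}

\subsection{Bayesian optimal experimental design}

A design $\mathcal D$ consists of the electrodes and the current pattern. It is \emph{admissible} if $|\bm J|\le2$ and every electrode has length at least $1/N_e$. The data $\bm Y=(\bm y_1,\dots,\bm y_{N_e})$ are
\[
\bm y_i=R(\rho)\bm J+\bm\epsilon_i,
\]
where all entries of the errors are independent $\mathcal N(0,\sigma_\epsilon^2)$ variables. The EIG and its optimal value are
\[
I(\mathcal D)=\E\Big[\log\frac{p(\bm Y|\rho)}{p(\bm Y)}\Big]=I(\rho;\bm Y),\qquad I^*=\sup_{\mathcal D\text{ admissible}}I(\mathcal D).
\]

\begin{Assumption}[Prior and number of repetitions]\label{ass}
The $\rho_k$ are independent with a common law $\mu$ of one of the following types.\\
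\textbf{[Finite prior]} The support $\mathcal A$ of $\mu$ is finite and has at least two points.\\
\textbf{[Continuous prior]} There are $p>0$ and an interval $[r_0,r_0+r_1]$, $r_1>0$, such that $\mu\ge p\,\mathcal U(r_0,r_0+r_1)$.\\
Moreover, $N\ge N_0$ and $N_e\ge N^{A_0}$.
\end{Assumption}

Angles that are uniformly distributed on an interval give a continuous prior. Assumption \ref{ass} is in force throughout. The positive constants $c,C$, and those implied by $\asymp$, depend only on $\alpha,\bar\rho,\zeta,\sigma_\epsilon$ and $\mu$. The constants $A_0$ and $N_0$ depend on the same quantities, and are chosen last and sufficiently large. We write $L=\log N_e$, $\beta=\sqrt{\bar\rho}$ and $\xi_n=n\pi/W$. Quantities that belong to a second laminate $\tilde\rho$ carry a tilde. We will use the elementary relation
\begin{equation}\label{eq:elem}
K\log(2N/K)\asymp\lambda\log(1+N/\lambda)\qquad\text{if }K\le N\text{ and }K\asymp\min\{N,\lambda\}.
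\end{equation}

\section{Upper bounds for arbitrary designs}\label{sec:upper}

\subsection{Compression of the resistance matrix}

We expand the top and bottom fluxes in the orthonormal cosine basis of $L^2(0,W)$. Let $\jmath_n\in\mathbb R^2$ be the two coefficients of $\sqrt{2/W}\cos\xi_nx$, and let $\jmath_0$ be the constant coefficient on the top face. Separation of variables gives
\begin{equation}\label{eq:modes}
\mathcal E_\rho(\jmath)=N\jmath_0^2+\sum_{n\ge1}\jmath_n^T\,\mathsf G(\xi_n)\,\jmath_n,
\end{equation}
where the $2\times2$ matrix $\mathsf G(\xi)$ maps $(-v'(0),v'(N))$ to $(v(0),v(N))$ for solutions of $v''=\xi^2\rho v$. This matrix decreases as $\rho$ increases. For $\rho\equiv r^2$, its eigenvalues are $\coth(r\xi N/2)/(r\xi)$ and $\tanh(r\xi N/2)/(r\xi)$. Therefore,
\begin{equation}\label{eq:Gmat}
c\le\xi\,\mathsf G(\xi)\le C\qquad\text{for }\xi\ge\min\{\xi_1,1/N\}.
\end{equation}
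In particular, $\mathcal E_\rho(\jmath)\le CN\|\jmath\|_2^2$. Taking $\jmath$ constant on each electrode in \eqref{eq:thomson} shows that admissible designs satisfy
\begin{equation}\label{eq:Rbound}
\|R(\rho)\|\le CNN_e\le CN_e^2.
\end{equation}

\begin{lemma}\label{lem:compress}
Let $\ell\ge1$, and let $1\le K\le N/2$ be an integer. There is a continuous map $\mathcal F:[1,\bar\rho]^N\to[-1,1]^d$, with $d\le C\ell\log(2N/K)$, that has the following property. If $\|\mathcal F(\rho)-\mathcal F(\tilde\rho)\|_\infty\le e^{-\ell}$, and $|\rho_k-\tilde\rho_k|\le e^{-\ell}$ on the top $K$ and bottom $K$ plies, then
\begin{equation}\label{eq:close}
\|R(\rho)-R(\tilde\rho)\|\le Ce^{-\ell}\|R(\rho)\|\qquad\text{for every configuration of electrodes}.
\end{equation}
The estimate \eqref{eq:close} also holds if $\|\rho-\tilde\rho\|_\infty\le e^{-\ell}$.
\end{lemma}

\begin{proof}
It suffices to show that
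\begin{equation}\label{eq:goal}
\xi_n\|\mathsf G(\xi_n)-\tilde{\mathsf G}(\xi_n)\|\le Ce^{-\ell}\qquad\text{for all }n\ge1.
\end{equation}
Indeed, by \eqref{eq:modes} and \eqref{eq:Gmat}, each of the two energies is then at most $1+Ce^{-\ell}$ times the other. By \eqref{eq:thomson}, the same holds for the resistance matrices, which gives \eqref{eq:close}.

First, let $v,\tilde v$ be the solutions with the same unit vector $\jmath$ of boundary fluxes, at a frequency $\xi\ge\xi_1$. By \eqref{eq:Gmat} and the maximum principle, both are bounded by $C\xi^{-1}(e^{-\xi y}+e^{-\xi(N-y)})$. Hence,
\[
\xi\,|\jmath^T(\mathsf G-\tilde{\mathsf G})\jmath|=\xi^3\Big|\int_0^N(\rho-\tilde\rho)v\tilde v\Big|
\le C\xi\int_0^N|\rho-\tilde\rho|\big(e^{-2\xi y}+e^{-2\xi(N-y)}\big)dy.
\]
This proves the last statement of the lemma. It also proves \eqref{eq:goal} for $\xi_n\ge\ell/K$ under the hypothesis on the outer plies.

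Next, at most $C\ell$ frequencies satisfy $\xi_n\le\ell/N$. For these, we include the entries of $\xi_n\mathsf G(\xi_n)$ in $\mathcal F$.

Finally, cover $[(\ell/N)^2,(\ell/K)^2]$ by at most $C\log(2N/K)$ intervals $[\lambda/2,\lambda]$ with $\lambda\ge(\ell/N)^2$. The eigenfunction expansion of the Green function gives $\mathsf G(\xi)=\sum_iw_iw_i^T/(\xi^2+\mu_i)$, with $w_i\in\mathbb R^2$ and $\mu_i\ge0$. For $\xi^2\in[\lambda/2,\lambda]$, we therefore have
\[
\mathsf G(\xi)=\sum_{r\ge0}\Big(1-\frac{\xi^2}\lambda\Big)^r\mathsf G_{\lambda,r},\qquad
0\le\mathsf G_{\lambda,r}=\sum_i\frac{\lambda^rw_iw_i^T}{(\lambda+\mu_i)^{r+1}}\le\mathsf G(\sqrt\lambda)\le\frac C{\sqrt\lambda}.
\]
We include the entries of $\sqrt\lambda\,\mathsf G_{\lambda,r}$ for $r\le2\ell$. Since $0\le1-\xi^2/\lambda\le1/2$, this yields \eqref{eq:goal} for the remaining frequencies. All the included entries are bounded, and we divide them by a common constant to obtain values in $[-1,1]$.
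\end{proof}

\subsection{Information analysis}

\begin{theorem}\label{thm:upper}
Given Assumption \ref{ass}, $I^*\le CL^2\log(1+N/L)$. For a finite prior, $I^*\le CL^2\log(1+N/L^2)$.
\end{theorem}

\begin{proof}
Take $\ell=3L$. Let $Z$ record $\mathcal F(\rho)$ and the $2K$ outer plies, each rounded down to a multiple of $e^{-\ell}$. Choose one laminate $\rho_Z$ for each value of $Z$. By Lemma \ref{lem:compress} and \eqref{eq:Rbound},
\[
I(\rho;\bm Y|Z)\le\E\,D_{\rm KL}\big(p(\cdot|\rho)\,\|\,p(\cdot|\rho_Z)\big)=\frac{N_e}{2\sigma_\epsilon^2}\,\E\,|(R(\rho)-R(\rho_Z))\bm J|^2\le\frac C{N_e}.
\]
Thus, $I(\mathcal D)\le H(Z)+C/N_e$, where $H$ is the Shannon entropy.

If $N>2L$, choose $K=\lfloor L\rfloor$. Then $H(Z)\le C(K+d)\ell\le CL^2\log(2N/K)$. If $N\le2L$, let $Z$ instead record all the rounded plies, so that $H(Z)\le CNL$. For a finite prior and $N>2L^2$, choose $K=\lfloor L^2\rfloor$. Then $H(Z)\le2K\log|\mathcal A|+Cd\ell\le CL^2\log(2N/K)$. For a finite prior and $N\le2L^2$, use $I^*\le N\log|\mathcal A|$. In each case, the claim follows from \eqref{eq:elem}.
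\end{proof}

\begin{Remark}[Adaptive designs]
The variable $Z$ does not depend on the design. By the chain rule for $D_{\rm KL}$, Theorem \ref{thm:upper} remains true if each repetition uses its own admissible design, chosen on the basis of the earlier data.
\end{Remark}

\section{Separation of laminates in the frequency domain}\label{sec:freq}

\subsection{The transverse problem}

In our designs, one grounded electrode covers the bottom face, which leads to the following problem. For $\Re z>0$ and $0\le y<N$, let $v_y(\cdot,z)$ solve
\[
v''=z^2\rho v\ \text{ on }(y,N),\qquad v(y)=1,\qquad v(N)+\zeta v'(N)=0.
\]
The problem with $v(y)=0$ has nonzero solutions only for negative $z^2$. Hence, $v_y$ exists, is holomorphic in $z$, and has no zeros. With the admittance $m(y,z)=-v_y'(y,z)$, we have $v_y(t,z)=\exp(-\int_y^tm(\cdot,z))$. Differentiating the Wronskian of two solutions gives
\begin{equation}\label{eq:wronski}
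m(y,z)-\tilde m(y,z)=z^2\int_y^N(\rho-\tilde\rho)v_y\tilde v_y,\qquad \partial_zm(y,z)=2z\int_y^N\rho v_y^2.
\end{equation}

\begin{lemma}\label{lem:ode}
Let $y\le t\le N$. For real $\xi>0$,
\begin{equation}\label{eq:real}
\begin{gathered}
\xi\tanh(\xi(N-y))\le m(y,\xi)\le\beta\xi+\frac1{N+\zeta-y},\\
\frac{N+\zeta-t}{N+\zeta-y}\,e^{-\beta\xi(t-y)}\le v_y(t,\xi)\le2e^{-\xi(t-y)}.
\end{gathered}
\end{equation}
For $\Re z>0$,
\begin{equation}\label{eq:complex}
|m(y,z)|\le\frac{|z|}{\Re z}\,m(y,|z|),\qquad\int_y^N\Big(|v_y|^2+\frac{|v_y'|^2}{|z|^2}\Big)\le\frac{m(y,|z|)}{(\Re z)^2}.
\end{equation}
For $|\arg z|\le\pi/6$,
\begin{equation}\label{eq:sector}
|v_y(t,z)|^2\le2e^{-|z|(t-y)}.
\end{equation}
\end{lemma}

\begin{proof}
The admittance solves $-\partial_ym=\xi^2\rho-m^2$ with terminal value $1/\zeta$ at $y=N$. The two bounds on $m$ in \eqref{eq:real} are a subsolution and a supersolution of this problem. Integrating them gives the bounds on $v_y$.

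Put $b_z(v,\varphi)=\int_y^N(v'\varphi'+z^2\rho v\varphi)+v(N)\varphi(N)/\zeta$ and $P=b_{|z|}(v_y,\bar v_y)$. Integration by parts gives $m(y,z)=b_z(v_y,\varphi)$ whenever $\varphi(y)=1$. The choice $\varphi=\bar v_y$ yields $\Re(\bar z\,m(y,z))=P\Re z$. The choice $\varphi=v_y(\cdot,|z|)$ and the Cauchy--Schwarz inequality yield $|m(y,z)|^2\le P\,m(y,|z|)$. Together, these give $P\le|z|^2m(y,|z|)/(\Re z)^2$, and \eqref{eq:complex} follows.

In the sector, $(|v_y|^2)''\ge2\Re(z^2)\rho|v_y|^2\ge|z|^2|v_y|^2$ and $(|v_y|^2)'(N)\le0$. Comparison with $\cosh(|z|(N-t))/\cosh(|z|(N-y))$ proves \eqref{eq:sector}.
\end{proof}

We define the surface impedance and the distance between two laminates by
\[
G(\xi)=\frac1{m(0,\xi)},\qquad\Delta(\rho,\tilde\rho)=\sup_{n\ge1}|G(\xi_n)-\tilde G(\xi_n)|.
\]
Then $G(0)=N+\zeta$, and $G(\xi)\asymp1/\xi$ for $\xi\ge\xi_1$. If $\rho=\tilde\rho$ on $(0,k)$, then \eqref{eq:wronski} gives
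\begin{equation}\label{eq:factor}
\tilde G(\xi)-G(\xi)=\xi^2G(\xi)\tilde G(\xi)\,v_0(k,\xi)\tilde v_0(k,\xi)\,F(\xi),\qquad F(z)=\int_k^N(\rho-\tilde\rho)v_k\tilde v_k.
\end{equation}

\subsection{Extrapolation from low frequencies}

The factor $v_0\tilde v_0$ in \eqref{eq:factor} is the attenuation by the common plies, and it is mild only at low frequencies. The function $F$, on the other hand, is easiest to bound from below at high frequencies. The next lemma balances the two.

\begin{lemma}\label{lem:extra}
Let $\rho=\tilde\rho$ on $(0,k)$, where $1\le k\le N-1$. Suppose that, for some $z_0,M_0>0$ and $b\ge1$,
\[
\sup_{|z-z_0|<z_0}|z/z_0|^4|F(z)|\le M_0,\qquad\max_{|z-z_0|\le z_0/4}|F(z)|\ge e^{-b}M_0.
\]
If $\omega\in\{\xi_n:n\ge1\}$ satisfies $b\,\omega\le z_0/200$, then
\[
\Delta(\rho,\tilde\rho)\ge M_0N^{-2}\exp\big(-C(1+\omega k)\sqrt{bz_0/\omega}\,\big).
\]
\end{lemma}

\begin{proof}
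The function $f(u)=(1-u)^4F(z_0(1-u))/M_0$ is bounded by one on the unit disc, and $|f(u_*)|\ge e^{-b-2}$ at some point with $|u_*|\le1/4$. Put $h=\omega/z_0$, $q=\lceil5\sqrt{b/h}\,\rceil$ and $u_i=1-ih$ for $1\le i\le q$. Then $q\ge b$ and $u_i\ge1/2$. Consider the Blaschke product $B(u)=\prod_i(u-u_i)/(1-u_iu)$. Since
\[
1-\Big|\frac{u_*-u_i}{1-u_iu_*}\Big|^2=\frac{(1-|u_*|^2)(1-u_i^2)}{|1-u_iu_*|^2}\ge\frac9{10}\,ih,
\]
we have $|B(u_*)|\le e^{-hq^2/5}\le e^{-5b}$. Since $1-u_iu_j\le(i+j)h$, we also have
\[
\frac1{|B'(u_i)|}\le\prod_{j\ne i}\frac{i+j}{|i-j|}=\frac{(q+i)!}{2\,i!\,i!\,(q-i)!}\le\frac{3^{q+i}}2.
\]
Apply the residue theorem to $f(u)/((u-u_*)B(u))$ on circles whose radii tend to one. This gives
\[
|f(u_*)|\le|B(u_*)|\Big(2+4\sum_i\frac{|f(u_i)|}{|B'(u_i)|}\Big)\le2e^{-5b}+3\cdot9^q\max_i|f(u_i)|.
\]
As $2e^{-5b}\le\frac12e^{-b-2}$, some $i\le q$ satisfies $|F(i\omega)|\ge M_0e^{-Cq}$. The frequency $\xi=i\omega$ is one of the $\xi_n$. At this frequency, \eqref{eq:real} gives $\xi^2G\tilde G\,v_0(k)\tilde v_0(k)\ge cN^{-2}e^{-2\beta q\omega k}$, and \eqref{eq:factor} completes the proof.
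\end{proof}

\subsection{Finitely many angles}

\begin{lemma}\label{lem:finite}
Let $\rho,\tilde\rho\in\mathcal A^N$ first differ at ply $k\ge1$. Suppose that the plies at which they differ are at least $s$ apart, where $s$ is an integer with $1\le s\le\min\{k,N-k\}$. Then
\[
\Delta(\rho,\tilde\rho)\ge N^{-2}\exp\big(-C\sqrt{k/s}\,\big).
\]
\end{lemma}

\begin{proof}
Let $z_0=A/s$, where $A\ge1$ is chosen below. Until then, the constants do not depend on $A$.

Enclose each differing ply $i$ in the interval $\mathcal I_i\subset[k,N]$ of length $s$ that starts at $\min\{i,N-s\}$. Almost every point lies in at most two of these intervals, and $\sup_{\mathcal I_i}|v|^2\le\int_{\mathcal I_i}(|v|^2/s+2|vv'|)$. On the disc $|z-z_0|<z_0$, we have $|z|\le2z_0$ and $\Re z\ge|z|^2/(2z_0)$, while \eqref{eq:real} gives $m(k,|z|),\tilde m(k,|z|)\le Cz_0$. Summing over the differing plies and using \eqref{eq:complex}, we obtain
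\[
|F(z)|\le C\Big(\frac1s+|z|\Big)\frac{z_0}{(\Re z)^2}\le C\,\frac{z_0^4}{|z|^4}.
\]
Let $\delta$ be the smallest gap in $\mathcal A$. Separating ply $k$ from the deeper plies and using \eqref{eq:real}, we find, for large $A$,
\[
|F(z_0)|\ge\frac\delta4\int_0^{1/2}e^{-2\beta z_0t}\,dt-4\bar\rho\sum_{r\ge1}e^{-2Ar}\ge\frac cA.
\]
Thus, the hypotheses on $F$ in Lemma \ref{lem:extra} hold with $M_0=C$ and $b=\log(CA)$. Choose $\omega\in\{\xi_n\}$ between $\pi/(\alpha k)$ and $2\pi/(\alpha k)$. Since $s\le k$, we have $b\,\omega/z_0\le C\log(CA)/A$, and we fix $A$ so large that this is at most $1/200$. Then $\omega k\le C$ and $bz_0/\omega\le Ck/s$, and Lemma \ref{lem:extra} gives the claim.
\end{proof}

\subsection{Continuous angles}

With continuous angles, the first difference can be much smaller than the deeper ones, so it need not dominate $F(z_0)$. We instead show that, seen from most plies of a random laminate, the contributions of the other plies oscillate along a suitable curve of complex frequencies.

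\begin{lemma}\label{lem:cont}
Let $p$ be as in Assumption \ref{ass}. There are constants $z_*,\varepsilon\in(0,1/8)$ and integers $A,\Theta\ge4$ with the following property. Let $\rho^0$ have independent entries with any common law on $[1,\bar\rho]$. Let $K,T$ be integers with $\log N\le K\le z_*T$ and $T\le\varepsilon N$, and put
\[
S_T=\{T+r\lceil AT/K\rceil:\ r=0,1,\dots\}\cap[T,2T).
\]
Then $\rho^0$ determines a set of \emph{good} plies in $S_T$ such that:
\begin{itemize}
\item[(i)] each ply in $S_T$ is good with probability at least $1-p/2$;
\item[(ii)] if $\rho$ and $\tilde\rho$ are within $\bar\rho/N$ of $\rho^0$ in the maximum norm, $a=\rho-\tilde\rho$ vanishes at all plies $j<\Theta T$ other than the good ones, and $\max_{j\in S_T}|a_j|\ge e^{-K}\|a\|_\infty$, then $\Delta(\rho,\tilde\rho)\ge e^{-CK}\|a\|_\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $z_0=K/T$, and let $\mathbb D_r$ be the disc $|z-z_0|\le rz_0$. The disc $\mathbb D_{1/2}$ lies in the sector of \eqref{eq:sector}. On it, Lemma \ref{lem:ode} gives $|m(y,z)|\le Cz_0$ at every depth $y$ that is at least $N/4$ above the bottom. Let $m^0$ be the admittance of $\rho^0$. For $i,j\in S_T$, define
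\[
\gamma(z)=\E\int_0^1m^0(y,z)\,dy,\qquad X_{ij}(z)=\int_i^jm^0(y,z)\,dy-(j-i)\gamma(z),\qquad d_{ij}=z_0|j-i|.
\]
We call $i$ good if $\sup_{\mathbb D_{1/4}}|X_{ij}|\le d_{ij}^{2/3}$ for all $j\in S_T$. For fixed $i$, the numbers $d_{ij}$ with $j\ne i$ are positive multiples of a number that is at least $A$, and each value occurs at most twice.

\emph{Proof of (i).} Since $X_{ji}=-X_{ij}$, it is enough to estimate $X_{ij}$ for $i<j$. Let $z\in\mathbb D_{1/2}$. For an integer $r\le2T$, the mean $\E\int_r^{r+1}m^0$ equals $\gamma(z)$ computed for a plate with $N-r$ plies. Couple this plate to the original one so that their top $N-r$ plies agree. The Wronskian is constant where they agree. Evaluating it at depth $N/4$ and using \eqref{eq:sector}, we see that the two admittances differ by at most $Cz_0e^{-z_0N/8}$ on $[0,1]$. Hence, $|\E X_{ij}(z)|\le CKe^{-K}\le C$.

By \eqref{eq:wronski} and \eqref{eq:sector}, changing ply $r$ changes $m^0(y,z)$ by at most $Cz_0^2e^{-z_0(r-y)/2}$ if $y<r+1$, and not at all otherwise. It therefore changes $X_{ij}(z)$ by at most $c_r$, where $c_r=0$ for $r<i$ and $c_r=Cz_0\min\{1,e^{-z_0(r-j)/2}\}$ for $r\ge i$. These numbers satisfy $\sum_rc_r^2\le Cd_{ij}$. By the bounded differences inequality \cite{McD}, the real and imaginary parts of $X_{ij}(z)$ each deviate from their means by more than $t$ with probability at most $2\exp(-2t^2/\sum_rc_r^2)$. Thus, $\E|X_{ij}(z)|^8\le Cd_{ij}^4$. Cauchy's formula on $\partial\mathbb D_{1/2}$ gives the same bound for $\E\sup_{\mathbb D_{1/4}}|X_{ij}|^8$. By Markov's inequality, $i$ fails to be good with probability at most
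\[
C\sum_{j\ne i}d_{ij}^{-4/3}\le CA^{-4/3},
\]
which is at most $p/2$ for large $A$.

\emph{Proof of (ii).} We may assume $a\ne0$. By \eqref{eq:wronski} and \eqref{eq:real}, $\gamma'(z_0)\ge c$, while $|\gamma|\le Cz_0$ on $\mathbb D_{1/2}$. The inverse function theorem, after rescaling by $z_0$, gives a constant $\kappa>0$ and a holomorphic map $t\mapsto z(t)$ from $\{|t|<2\}$ into $\mathbb D_{1/4}$ such that
\[
\gamma(z(t))=\gamma(z_0)+\ii\kappa z_0t.
\]
Take $k=T$ in \eqref{eq:factor}. The plies in $S_T$ contribute $F_T=\sum_{j\in S_T}a_j\psi_j$ to $F$, where $\psi_j=\int_j^{j+1}v_T\tilde v_T$. By \eqref{eq:wronski} and \eqref{eq:sector}, both $m$ and $\tilde m$ are within $Cz_0/N$ of $m^0$ on $\mathbb D_{1/4}$. Also, $\int_j^{j+1}v_j\tilde v_j$ is within $1/2$ of one if $z_*$ is small. Consequently,
\begin{equation}\label{eq:psi}
\psi_j(z)=\exp\Big(-2\int_T^jm^0(y,z)\,dy+O(1)\Big)\qquad\text{on }\mathbb D_{1/4}.
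\end{equation}
Choose $i\in S_T$ to maximize $|a_i|e^{-2i\gamma(z_0)}$. Then $a_i\ne0$, so $i$ is good, and \eqref{eq:psi} gives
\begin{equation}\label{eq:osc}
\frac{F_T(z(t))}{a_i\psi_i(z(t))}=1+\sum_{j\ne i}g_j(t)\,e^{-2\ii\kappa z_0(j-i)t},\qquad|g_j(t)|\le C\exp\big(2d_{ij}^{2/3}\big),
\end{equation}
where the $g_j$ are holomorphic for $|t|<2$.

Fix a Gevrey bump function $\chi\ge0$, supported in $[-1,1]$, with $\int\chi=1$ and $|\chi^{(r)}|\le C^{r+1}(r!)^{4/3}$. If $g$ is holomorphic and bounded by one for $|t|<2$, Cauchy's estimates give bounds of the same form for $\chi g$. Integrating by parts $\lfloor c|\lambda|^{3/4}\rfloor$ times then yields $|\int\chi g\,e^{\ii\lambda t}dt|\le Ce^{-c|\lambda|^{3/4}}$ for real $\lambda$. Hence, the integral of \eqref{eq:osc} against $\chi$ differs from one by at most
\[
C\sum_{j\ne i}\exp\big(2d_{ij}^{2/3}-c\,d_{ij}^{3/4}\big)\le\frac12,
\]
if $A$ is large. So some $z_1\in\mathbb D_{1/4}$ satisfies $|F_T(z_1)|\ge\frac12|a_i\psi_i(z_1)|$. Now $|\psi_i(z_1)|\ge e^{-CK}$ by \eqref{eq:psi}, and $|a_i|\ge e^{-2T\gamma(z_0)}\max_{j\in S_T}|a_j|$ by the choice of $i$. Therefore, $|F_T(z_1)|\ge e^{-C_1K}\|a\|_\infty$, where $C_1$ does not depend on $\Theta$ or $\varepsilon$.

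By \eqref{eq:sector}, the plies $j\ge\Theta T$ contribute at most $2N\|a\|_\infty e^{-3(\Theta-1)K/4}$ to $|F(z_1)|$. Since $N\le e^K$, this is at most $\frac12|F_T(z_1)|$ for large $\Theta$. On the disc $|z-z_0|<z_0$, \eqref{eq:complex} gives $|z/z_0|^4|F(z)|\le C\|a\|_\infty/z_0$. We may thus use Lemma \ref{lem:extra} with $M_0=CN\|a\|_\infty$ and $b=C_2K$. Let $\omega$ be the largest $\xi_n$ not exceeding $1/(200C_2T)$; it exists if $\varepsilon$ is small. Then $\omega T\asymp1$ and $\sqrt{bz_0/\omega}\le CK$, which proves (ii).
\end{proof}

\section{Order-optimal electrode placement}\label{sec:design}

\subsection{Configuration of the experiment}

A \emph{grounded design} has the bottom face as electrode $E_0$, and top electrodes $E_l=(x_l,x_l+w)$, $1\le l\le\nel$, where $x_1=0$ and $w\le1$. A unit current enters at $E_1$ and leaves at $E_0$. We work with the voltages $V_l=U_l-U_0$.

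Shift the potential so that $U_0=0$. The map $\Lambda$ from the top flux to the top potential then multiplies $\cos\xi_nx$ by $G(\xi_n)$. Let $\Lambda^\circ$ be the same map without the constant mode. Let $\jmath_l$ be the top flux for a unit current from $E_l$ to $E_0$. By \eqref{eq:cem}, the function $(\Lambda+\zeta)\jmath_l$ is constant on each top electrode. Its pairing with another flux on the electrodes thus depends only on the total current through each electrode. It follows that $V_l=\langle(\Lambda+\zeta)\jmath_1,\tilde\jmath_l\rangle$ and $\tilde V_l=\langle\jmath_1,(\tilde\Lambda+\zeta)\tilde\jmath_l\rangle$, so
\begin{equation}\label{eq:recip}
V_l-\tilde V_l=\langle(\Lambda-\tilde\Lambda)\jmath_1,\tilde\jmath_l\rangle.
\end{equation}

Write $\jmath_l=\bar\jmath_l+\eta_l$, where $\bar\jmath_l=w^{-1}\bm 1_{E_l}$, so that $\eta_l$ has zero mean on every electrode. The cosine series gives
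\begin{equation}\label{eq:log}
\|\Lambda^\circ\bar\jmath_l\|_\infty\le C\sum_{n\ge1}\frac1n\min\Big\{1,\frac W{nw}\Big\}\le C\log(W/w).
\end{equation}
From $\langle\eta_l,(\Lambda+\zeta)\jmath_l\rangle=0$ and $\Lambda\ge0$, we obtain $\zeta\|\eta_l\|_2^2\le C\|\eta_l\|_1\log(W/w)$. Since $\|\eta_l\|_1^2\le\nel w\|\eta_l\|_2^2$, this implies
\begin{equation}\label{eq:shunt}
\|\eta_l\|_1\le C\nel w\log(W/w).
\end{equation}

\subsection{From frequencies to voltages}

The currents $\eta_l$ are much larger than the signals that we want to detect. However, by \eqref{eq:recip}, they only cause a relative error.

\begin{lemma}\label{lem:sample}
There is a constant $c_0>0$ with the following property. Let $\rho=\tilde\rho$ on $(0,k)$, where $k\ge1$, and let $\Delta(\rho,\tilde\rho)\ge e^{-\nu}$, where $\nu\ge\log N$. Consider a grounded design with $\nel w\log(W/w)\le c_0$ and $w\le c_0/\nu$, in which every $x\in[0,W]$ is within $c_0\max\{k,x\}/\nu$ of some $x_l$. Then $\max_l|V_l-\tilde V_l|\ge e^{-3\nu}$.
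\end{lemma}

\begin{proof}
The operator $\Lambda-\tilde\Lambda$ has the kernel $\phi(x-x')+\phi(x+x')$, where
\[
\phi(x)=\frac1W\sum_{n\ge1}\big(G(\xi_n)-\tilde G(\xi_n)\big)\cos\xi_nx
\]
is even and $2W$-periodic. Put $M=\max_{\mathbb R}|\phi|$. Then $M\ge e^{-\nu}/(2W)$.

We first claim that, for $x_0\in[0,W]$, the function $\phi$ is holomorphic and bounded by $CN$ on the disc of radius $\frac12\max\{k,x_0\}$ about $x_0$. By \eqref{eq:factor} and \eqref{eq:real}, $|G(\xi_n)-\tilde G(\xi_n)|\le Ce^{-2k\xi_n}/\xi_n$. This proves the bound on the strip $|\Im x|\le k$, and hence the claim for $x_0\le k$. For $x_0>k$, use the eigenfunction expansion $G(\xi)=\sum_ia_i/(\xi^2+s_i^2)$, where $a_i\ge0$ and $s_i>0$. Comparing Fourier coefficients shows that $\phi=\Phi-\tilde\Phi$ on $(0,2W)$, where
\[
\Phi(x)=\sum_ia_i\,\frac{\cosh(s_i(W-x))}{2s_i\sinh(s_iW)},\qquad\int_0^W\Phi=\frac{G(0)}2=\frac{N+\zeta}2.
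\]
The function $\Phi$ is positive, decreasing on $(0,W]$ and symmetric about $W$. It is holomorphic for $0<\Re x<2W$, with $|\Phi(x)|\le\Phi(\Re x)$. On the disc, we therefore have $|\Phi|\le\Phi(x_0/2)\le(N+\zeta)/x_0$. The same holds for $\tilde\Phi$, and the claim follows.

On the concentric disc of half the radius, the Taylor polynomial of $\phi$ of degree $\lceil6\nu\rceil$ differs from $\phi$ by at most $CN2^{-6\nu}\le M$. This polynomial is thus bounded by $2M$ on the real diameter of that disc. Bernstein's inequality at the midpoint of the diameter gives
\begin{equation}\label{eq:bern}
|\phi'(x_0)|\le\frac{C\nu M}{\max\{k,x_0\}},\qquad0\le x_0\le W.
\end{equation}

Choose $x_*\in[0,W]$ with $|\phi(x_*)|=M$, and choose $x_l$ within $c_0\max\{k,x_*\}/\nu$ of it. For $x\in E_l$ and $x'\in E_1$, both points $x\pm x'$ are within $3c_0\max\{k,x_*\}/\nu$ of $x_*$. If $c_0$ is small, then \eqref{eq:bern} and the symmetries of $\phi$ give $|\phi(x\pm x')-\phi(x_*)|\le M/2$. Hence, $|\langle(\Lambda-\tilde\Lambda)\bar\jmath_1,\bar\jmath_l\rangle|\ge M$. For small $c_0$, \eqref{eq:shunt} also gives $\|\eta_1\|_1,\|\tilde\eta_l\|_1\le1/10$. Since the kernel is bounded by $2M$, the remaining terms in \eqref{eq:recip} contribute at most $M/2$. Therefore, $|V_l-\tilde V_l|\ge M/2\ge e^{-3\nu}$.
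\end{proof}

\subsection{Choice of design parameters}

Given a nondecreasing spacing function $\tau>w$, we set $x_{l+1}=x_l+\tau(x_l)$ for as long as the electrodes fit on the top face. Every $x\in[0,W]$ is then within $2\tau(x)$ of some $x_l$. With $x_+=\max\{1,x\}$, we use the two designs
\begin{align}
\text{geometric:}&\qquad\tau(x)=\frac{c\,x_+}L,&&w=L^{-4},&&\nel\le CL\log N,\label{eq:geo}\\
\text{quadratic:}&\qquad\tau(x)=\frac{c\,x_+}{\sqrt{x_+}+\log N},&&w=N^{-B},&&\nel\le C\sqrt N,\label{eq:quad}
\end{align}
where $c$ is a small constant and $B\ge2$ is a large one. The counts follow from $\nel\le1+2\int_0^Wdx/\tau(x)$, which holds because $\tau(x+\tau(x))\le2\tau(x)$. In \eqref{eq:quad}, $x_l\asymp l^2$ once $l\ge C\log^2N$. Under Assumption \ref{ass}, both designs are admissible and satisfy $\nel w\log(W/w)\le c_0$.

Call a laminate \emph{consistent} with the data if each of its electrode potentials is within $\frac15N_e^{-1/8}$ of the average of the $N_e$ measurements. By the Gaussian tail bound, the true laminate is consistent with probability at least $1-N_e^{-2}$ in either design. Any two consistent laminates satisfy
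\begin{equation}\label{eq:consistent}
\max_l|V_l-\tilde V_l|<N_e^{-1/8}.
\end{equation}

\begin{theorem}\label{thm:main}
Given Assumption \ref{ass},
\[
I^*\asymp\begin{cases}L^2\log(1+N/L^2)&\text{for a finite prior},\\ L^2\log(1+N/L)&\text{for a continuous prior}.\end{cases}
\]
In both cases, the geometric design \eqref{eq:geo} has $I(\mathcal D)\ge cI^*$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:upper}, it remains to bound the EIG of the geometric design from below. Put $\nu=L/24$. We will construct a variable $Z$, with $(Z,\rho)$ independent of the noise, such that, given $Z$, the laminate $\rho$ lies in a set of at most $e^{NL}$ candidates, any two of which satisfy $\Delta\ge e^{-\nu}$ and agree on ply $0$. By Lemma \ref{lem:sample} with $k=1$, and by \eqref{eq:consistent}, at most one candidate is consistent with the data. Fano's inequality then gives $H(\rho|\bm Y,Z)\le\log2+NL/N_e^2\le2$, so
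\begin{equation}\label{eq:genie}
I(\mathcal D)=I(\rho,Z;\bm Y)\ge I(\rho;\bm Y|Z)\ge H(\rho|Z)-2.
\end{equation}
Both claimed orders tend to infinity with $N$, so it suffices to prove the lower bounds for $H(\rho|Z)$.

\emph{Finite prior.} Let $K=\lfloor\min\{N/4,c_1L^2\}\rfloor$, with $c_1$ small. Define $k_1=K$ and $k_{i+1}=k_i+\lfloor k_i/K\rfloor$, and let $S=\{k_i:k_i\le N/2\}$. Let $Z$ reveal all the plies outside $S$. If two candidates first differ at ply $k$, then Lemma \ref{lem:finite} applies with $s=\lfloor k/K\rfloor\ge k/(2K)$. It gives $\Delta\ge N^{-2}e^{-C\sqrt K}\ge e^{-\nu}$ for small $c_1$ and large $A_0$. Since $k_{i+1}\le(1+1/K)k_i$, we have $|S|\ge K\log(N/(2K))\ge\frac13K\log(2N/K)$. By \eqref{eq:elem},
\[
H(\rho|Z)=|S|\,H(\mu)\ge cL^2\log(1+N/L^2).
\]

\emph{Continuous prior.} With the constants of Lemma \ref{lem:cont} and a small $c_2$, put
\[
K=\lfloor\min\{z_*\varepsilon N/2,\ c_2L\}\rfloor,\qquad Q=2^{\lfloor c_2L\rfloor}.
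\]
For large $A_0$ and $N_0$, we have $K\ge\log N$ and $Q\ge N$. We generate the plies independently, as follows. With probability $p$, ply $k$ is \emph{active}, and $\rho_k=r_0+r_1X_k$ with $X_k$ uniform on $[0,1)$. Otherwise, $\rho_k$ is drawn from the remaining part of $\mu$. For an active ply, let $\mathsf b_k$ be the second digit of $X_k$ in base $Q$; for an inactive ply, let $\mathsf b_k=0$. Put $\rho_k^0=\rho_k-r_1Q^{-2}\mathsf b_k$. The entries of $\rho^0$ are independent and identically distributed. Given $\rho^0$ and the active set, the digits of the active plies are independent and uniform on $\{0,\dots,Q-1\}$.

Apply Lemma \ref{lem:cont} for each $T=\lceil K/z_*\rceil\Theta^r$, $r=0,1,\dots$, with $T\le\varepsilon N$. There are at least $c\log(2N/K)$ such blocks $S_T$, and each has at least $K/(2A)$ plies. Let $S$ consist of the plies in these blocks that are both good and active. Each ply of a block belongs to $S$ with probability at least $p/2$. Let $Z$ reveal $\rho^0$, the active set, and the digits outside $S$. By \eqref{eq:elem},
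\[
H(\rho|Z)=\E|S|\,\log Q\ge cLK\log(2N/K)\ge cL^2\log(1+N/L).
\]

It remains to check the separation. All candidates are within $r_1/Q\le\bar\rho/N$ of $\rho^0$. Let $a$ be the difference of two distinct candidates, and let $S_T$ be the first block on which it does not vanish. The entries of $a$ are multiples of $r_1Q^{-2}$ of size at most $r_1/Q$. If $K=\lfloor c_2L\rfloor$, then $Q\le e^K$; otherwise, there is only one block. In either case, $\max_{j\in S_T}|a_j|\ge e^{-K}\|a\|_\infty$. Lemma \ref{lem:cont} gives $\Delta\ge e^{-CK}r_1Q^{-2}$, which is at least $e^{-\nu}$ for small $c_2$.
\end{proof}

Theorem \ref{thm:main} has a simple interpretation. Near the surface, each ply contributes order one to the EIG for a finite prior, and order $L$ for a continuous prior. This lasts down to depth $L^2$ and $L$, respectively. Below that depth, each doubling of the thickness contributes order $L^2$. When $N$ is a small power of $N_e$, both priors give $I^*\asymp\log^3N_e$.

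\subsection{Identification of the stacking sequence}

\begin{theorem}\label{thm:ident}
Given Assumption \ref{ass} with a finite prior, the following statements hold.
\begin{itemize}
\item[(a)] In the quadratic design \eqref{eq:quad}, any $\rho,\tilde\rho\in\mathcal A^N$ that first differ at ply $k\ge0$ satisfy
\[
\max_l|V_l-\tilde V_l|\ge N^{-C}e^{-C\sqrt k}.
\]
With probability at least $1-N_e^{-2}$, the data identify the top $\min\{N,\lfloor cL^2\rfloor\}$ plies. In particular, they identify the whole laminate if $N_e\ge e^{C\sqrt N}$.
\item[(b)] There are distinct $\rho,\tilde\rho\in\mathcal A^N$ such that $\|R(\rho)-R(\tilde\rho)\|\le e^{-c\sqrt N}\|R(\rho)\|$ for every configuration of electrodes.
\item[(c)] If the EIG of an admissible design is at least half of the prior entropy $NH(\mu)$, then $N_e\ge e^{c\sqrt N}$, and the design has at least $cN/L$ electrodes.
\end{itemize}
\end{theorem}

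\begin{proof}
(a) For $k\ge1$, Lemma \ref{lem:finite} with $s=1$ gives $\Delta\ge e^{-\nu}$ with $\nu=C(\sqrt k+\log N)$. Since $t/(\sqrt t+\log N)$ increases with $t$,
\[
\frac{\max\{k,x\}}{\sqrt k+\log N}\ge\frac{x_+}{\sqrt{x_+}+\log N}.
\]
Thus, the quadratic design satisfies the hypotheses of Lemma \ref{lem:sample} for every $k\ge1$, and the separation follows.

For $k=0$, we use the voltage at the source,
\[
V_1=\langle\bar\jmath_1,(\Lambda+\zeta)\jmath_1\rangle=\frac{N+\zeta}W+\frac\zeta w+\langle\bar\jmath_1,\Lambda^\circ\bar\jmath_1\rangle+\langle\eta_1,\Lambda^\circ\bar\jmath_1\rangle.
\]
The first two terms do not depend on $\rho$. By \eqref{eq:log} and \eqref{eq:shunt}, the last has absolute value at most one for large $N_0$. Solving the transverse problem in the top ply, and using $m(1,\xi)>0$, shows that $\sqrt{\rho_0}\,\xi G(\xi)$ lies between $\tanh(\sqrt{\rho_0}\,\xi)$ and $\coth(\sqrt{\rho_0}\,\xi)$. We use this for $\xi_n\ge1$, and $G(\xi_n)\le C/\xi_n$ for $\xi_n<1$, to obtain
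\[
\langle\bar\jmath_1,\Lambda^\circ\bar\jmath_1\rangle=\frac2W\sum_{n\ge1}G(\xi_n)\frac{\sin^2(\xi_nw)}{(\xi_nw)^2}=\frac{2B\log N}{\pi\sqrt{\rho_0}}+O(\log N).
\]
The implied constant does not depend on $B$. For large $B$, it follows that $|V_1-\tilde V_1|\ge1$ whenever $\rho_0\ne\tilde\rho_0$.

If $k\le cL^2$, the separation is at least $N_e^{-1/8}$. By \eqref{eq:consistent}, all consistent laminates in $\mathcal A^N$ agree on these plies, which proves the identification statement.

(b) Apply Lemma \ref{lem:compress} with $K=\lceil N/3\rceil$ and $\ell=c\sqrt N$, and fix the outer plies. At least $2^{N/4}$ laminates remain, whereas $[-1,1]^d$ is covered by $e^{C\ell^2}$ cubes of side $e^{-\ell}$. For small $c$, two of these laminates are mapped by $\mathcal F$ into the same cube.

(c) Theorem \ref{thm:upper} gives $N\le CL^2\log(1+N/L^2)$, which forces $N\le CL^2$. For a design with $n$ electrodes, the capacity bound for the Gaussian channel and \eqref{eq:Rbound} give $I(\mathcal D)\le\frac n2\log(1+CN_e^5)\le CnL$.
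\end{proof}

At the threshold $L\asymp\sqrt N$, the quadratic design thus has the optimal order both in the number of electrodes and in the logarithm of the number of repetitions.

\begin{Remark}[Continuous angles]
The exponent $\sqrt N$ depends on the finiteness of $\mathcal A$. Take $K=\lceil N/3\rceil$ and $\ell=cN$ in Lemma \ref{lem:compress}, with $c$ so small that $d<N-2K$. Consider the laminates $r_0+r_1/2+a$, where $a$ is supported on the inner plies and $\|a\|_\infty=r_1/2$. By the Borsuk--Ulam theorem, some pair $\pm a$ gives the same value of $\mathcal F$. These two laminates differ by $r_1$ in some ply, yet their resistance matrices agree to relative precision $e^{-cN}$ for every configuration of electrodes.
\end{Remark}

\section{Conclusion}

For the EIT experiment on a laminate with $N$ plies, we determined the order of the optimal EIG for both finite and continuous priors, and showed that a geometric array with one current pattern attains it. Adaptive choices of electrodes and currents can improve on this array by at most a constant factor. For finitely many angles, the number of plies that can be identified grows like $\log^2N_e$, and $O(\sqrt N)$ quadratically spaced electrodes identify the whole laminate from $\exp(O(\sqrt N))$ repetitions.

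These results describe orders of growth, and we have not computed the constants. They concern the cross-section model, with known geometry and contact impedance, and with narrow top electrodes. The identification in Theorem \ref{thm:ident} uses a search over stacking sequences. Sharp constants and an efficient reconstruction algorithm are left open.

\end{document}
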